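\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathbf A}\newcommand{\B}{\mathbf B}\newcommand{\C}{\mathbf C}
\newcommand{\D}{\mathbf D}\newcommand{\G}{\mathbf G}\newcommand{\bH}{\mathbf H}
\newcommand{\I}{\mathbf I}\newcommand{\J}{\mathbf J}\newcommand{\K}{\mathbf K}
\newcommand{\M}{\mathbf M}\newcommand{\N}{\mathbf N}\newcommand{\bP}{\mathbf P}
\newcommand{\Q}{\mathbf Q}\newcommand{\R}{\mathbf R}\newcommand{\bS}{\mathbf S}
\newcommand{\T}{\mathbf T}\newcommand{\X}{\mathbf X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Algebraic Woodbury--GenEO preconditioners with a near-optimal
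trade-off between sparse and dense coarse vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Algebraic Woodbury--GenEO (AWG) preconditioners of Gouarin and Spillane use local coarse vectors and dense ones. How many of each kind are needed depends on an arbitrary choice of symmetric splitting of the matrix. We give an algebraic construction that competes with all splittings at once. For any symmetric positive definite matrix, any threshold $\tau\le1$ and any budget $\bar n$ of local vectors, it places the preconditioned spectrum between $\tau$ and the coloring constant. If some splitting needs $n_0^*$ local and $n_-^*$ dense vectors at threshold $\tau_*$, then our number $n_-$ of dense vectors satisfies
$(1-\eps-\tau/\tau_*-n_0^*/\bar n)\,n_-\le n_-^*$, where $\eps>0$ is chosen by the user. Both sizes can thus be matched within a factor arbitrarily close to $2$, at the price of a constant factor in the threshold.

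The theorem extends to vectors supported on any prescribed nested clusters of subdomains, with one budget per level. For disjoint subdomains the comparison covers all coarse spaces with these supports. In that setting, improving the factor $2$ is NP-hard under the Small Set Expansion Hypothesis. The setup uses global solves and is analyzed in exact arithmetic.
\end{abstract}

\noindent\textbf{Keywords:} domain decomposition, algebraic preconditioner, coarse space, GenEO, operator scaling

\noindent\textbf{AMS classification:} 65F08, 65F10, 65N55

\tableofcontents

\section{Introduction}

The subject of this article is the linear system
\[
\A x=\mathbf b,\qquad \A\in\mathbb R^{n\times n}\text{ symmetric positive definite (spd)},
\]
solved by preconditioned conjugate gradients. We want a domain decomposition preconditioner $\bH$ that is built from the entries of $\A$ alone and has a prescribed spectral bound. Once the subdomains and the bound are fixed, the cost of $\bH$ is decided by its coarse space: how many vectors it has, and how large their supports are.

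The GenEO coarse space \cite{geneo} consists of vectors that each live in one subdomain. It is computed from local symmetric positive semi-definite (spsd) matrices, usually the Neumann matrices, which are lost when $\A$ is assembled. At the other extreme, the best coarse space of a given dimension is spanned by global eigenvectors \cite{xz}, which are dense in general.

The AWG preconditioners of Gouarin and Spillane \cite{gs} lie in between. They start from a splitting $\A=\sum_s{\R^s}^\top\B^s\R^s$, where $\R^s$ restricts to subdomain $s$ and $\B^s$ is symmetric. The positive parts of the $\B^s$ provide $n_0$ local GenEO vectors for a threshold $\tau$. The negative parts assemble into a matrix $\A_-$, which is handled by $n_-=\rank\A_-$ dense vectors. The condition number of the hybrid Neumann--Neumann variant is then at most $\mathcal N(\A+\A_-)/\tau$, where $\mathcal N$ is a coloring constant \cite[Theorems 4 and 8]{gs}.

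Each dense vector costs a global solve, and the only bound given for $n_-$ is the total size of the overlap \cite[Theorem 6]{gs}. In \cite[Table 2]{gs}, $n_-$ reaches $357$ for a finite element matrix whose Neumann splitting has $n_-=0$. The conclusion of that article asks for splittings that decrease $n_-$ and for a sparser second coarse space.

Several other algebraic coarse spaces are known. Local spsd splittings were formalized in \cite{adg}, and their relation to local Gram representations is studied in \cite{ksw}. In \cite{adj} they are obtained from local singular value decompositions, and the resulting bound contains a multiplicity constant that is a priori at most the number of subdomains. The guarantees of \cite{adjr} and \cite{hs} concern diagonally dominant matrices and two-dimensional diffusion, respectively. The coarse spaces of \cite{adjnt} apply to all spd matrices and are extracted from local harmonic extensions. To our knowledge, none of these works says how few dense vectors suffice for a given number of local ones, or how to find them.

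We answer this question up to explicit factors, and for more than two sizes of support. The user groups the subdomains into $L$ nested levels of clusters, level $1$ being the subdomains themselves. The user also chooses $\tau\in(0,1]$, $\eps\in(0,1)$ and a budget $\bar n_\ell\geq1$ for the vectors supported in a cluster of level $\ell$. The new preconditioner respects all budgets, the spectrum of $\bH\A$ lies in $[\tau,\mathcal N(\A)]$, and the number of dense vectors satisfies
\begin{equation}\label{eq:main}
\Big(1-\eps-\frac{\tau}{\tau_*}-\sum_{\ell=1}^L\frac{n_\ell^*}{\bar n_\ell}\Big)\,n_-\le n_-^* .
\end{equation}
The starred quantities are the threshold and the sizes of any competitor that satisfies the GenEO approximation property for the same partition of unity (Definition~\ref{def:cert}). The algorithm does not know the competitor. This class contains AWG with \emph{every} symmetric splitting. If the subdomains are disjoint, it contains every two-level additive or hybrid Schwarz method with exact solvers and the prescribed supports. The minimal overlap assumption of \cite{gs} is not needed.

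The construction has three steps.
\begin{itemize}
\item The splitting is replaced by a chain of spd matrices $\N_0,\dots,\N_L$, each block diagonal on its level. Large eigenvalues between two consecutive matrices give the coarse vectors of that level. Large eigenvalues between $\N_L$ and $\A$ give the dense vectors.
\item The chain is rescaled until smoothed spectral projectors of consecutive links balance each other. For fixed $L$ and $\eps$, the number of passes is polylogarithmic in the size and condition number of the problem.
\item The balance conditions are tested against the competitor's coarse space. They telescope over the levels and give \eqref{eq:main}.
\end{itemize}

The use of scaling to detect a hidden subspace comes from operator scaling \cite{ggow,fsg} and robust subspace recovery \cite{hm}. Bicriteria guarantees for low-rank approximation with outliers \cite{bk,scv} are the closest analogues of \eqref{eq:main} in the literature. There, one discards individual data points. Here, subspaces must be chosen on several levels at once, the error is an operator norm, and the data involve $\A^{-1}$, which is not available.

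Section~\ref{sec:frame} sets up the framework and the class of competitors. Section~\ref{sec:chain} defines the chain and the algorithm. Section~\ref{sec:prec} proves \eqref{eq:main} and gives a randomized implementation whose global solves need no dense coarse vector. Section~\ref{sec:sharp} shows that intermediate supports can save a polynomial factor, and that the factor $2$ obtained for $L=1$ is optimal under the Small Set Expansion Hypothesis.

\section{Abstract Schwarz framework with clusters of subdomains}\label{sec:frame}

We write $\preceq$ for the semi-definite order and $|\cdot|$ for the Euclidean norm. The norm and distance induced by an spd matrix $\X$ are $\|\cdot\|_\X$ and $\dist_\X$. Throughout, $\kappa$ is an upper bound for the condition number of $\A$.

\subsection{Subdomains, partition of unity, coloring constant}

Let the sets $\Omega^1,\dots,\Omega^N$ cover $\{1,\dots,n\}$, with cardinalities $n^s$ and Boolean restriction matrices $\R^s$. Let $\D^s$ be diagonal matrices with positive diagonal such that $\sum_s{\R^s}^\top\D^s\R^s=\I$. Put $m=\sum_sn^s$, stack the $\R^s$ into $\R\in\mathbb R^{m\times n}$, and set
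\[
\D=\operatorname{diag}(\D^s),\qquad \M=\operatorname{diag}(\M^s),\qquad \M^s=\D^s\R^s\A{\R^s}^\top\D^s .
\]
Then $\R^\top\D\R=\I$, and the one-level Additive Schwarz preconditioner is
\[
\bH^{\rm AS}=\sum_s{\R^s}^\top(\R^s\A{\R^s}^\top)^{-1}\R^s=\R^\top\D\M^{-1}\D\R .
\]
Since $\sum_s|\D^s\R^su|^2\le|u|^2$, we have
\begin{equation}\label{eq:kappa}
\R^\top\M\R\preceq\kappa\A .
\end{equation}
The coloring constant $\mathcal N(\A)$ is the least number of colors such that $\R^s\A{\R^t}^\top=0$ whenever $s\ne t$ have the same color. Each color contributes an $\A$-orthogonal projection to $\bH^{\rm AS}\A$, so
\begin{equation}\label{eq:color}
\bH^{\rm AS}\preceq\mathcal N(\A)\,\A^{-1}.
\end{equation}

\subsection{Clusters and certificates}

\begin{definition}[Levels]
Let $\mathcal P_1,\dots,\mathcal P_L$ be partitions of $\{1,\dots,N\}$ into clusters, such that $\mathcal P_1$ consists of singletons and $\mathcal P_\ell$ refines $\mathcal P_{\ell+1}$. Each $\mathcal P_\ell$ divides the coordinates of $\mathbb R^m$ into blocks. A matrix is \emph{of level $\ell$} if it is block diagonal for this division. A subspace of $\mathbb R^m$ is \emph{of level $\ell$} if it has a basis of vectors that are each supported in one block.
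\end{definition}

A matrix or subspace of level $\ell$ is also of every higher level.

\begin{definition}[Certificate]\label{def:cert}
A certificate with threshold $\tau>0$ consists of subspaces $U_\ell$ of level $\ell$, for $1\le\ell\le L$, and a subspace $E\subset\mathbb R^n$, such that $U=U_1+\dots+U_L$ satisfies
\begin{equation}\label{eq:cert}
\tau\,\dist_\M(\R u,U)^2\le\|u\|_\A^2\qquad\text{for all }u\in E .
\end{equation}
Its \emph{sizes} are $n_\ell=\dim U_\ell$ and $n_-=n-\dim E$. Its \emph{width} is the largest dimension of the part of $U$ that lies in one cluster of $\mathcal P_L$.
\end{definition}

Given a certificate, let $W$ be the $\A$-orthogonal complement of $E$, and let $V=\R^\top\D U+W$. This coarse space is spanned by $n_-$ dense vectors and, for each $\ell$, by $n_\ell$ vectors that are each supported in one cluster of level $\ell$. If the rows of $\R^0$ are a basis of $V$, the hybrid preconditioner is
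\begin{equation}\label{eq:H}
\bH=(\I-\Q\A)\bH^{\rm AS}(\I-\A\Q)+\Q,\qquad \Q={\R^0}^\top(\R^0\A{\R^0}^\top)^{-1}\R^0 .
\end{equation}
The next lemma is the usual stable splitting argument.

\begin{lemma}\label{lem:spec}
If the certificate has threshold $\tau\le1$, the eigenvalues of $\bH\A$ lie in $[\tau,\mathcal N(\A)]$.
\end{lemma}
\begin{proof}
The operator $\bH\A$ is the identity on $V$. On the $\A$-orthogonal complement of $V$ it is the compression of $\bH^{\rm AS}\A$. The upper bound therefore follows from \eqref{eq:color}.

Let $u$ be $\A$-orthogonal to $V$. Then $u\in E$, so $\R u=y+z$ with $y\in U$ and $\tau\|z\|_\M^2\le\|u\|_\A^2$. Since $u-\R^\top\D z=\R^\top\D y\in V$,
\[
\|u\|_\A^2=\langle\D\R\A u,z\rangle\le\langle\A u,\bH^{\rm AS}\A u\rangle^{1/2}\,\tau^{-1/2}\|u\|_\A .
\]
This is the lower bound.
\end{proof}

\begin{remark}
If $W$ is first made $\A$-orthogonal to $\R^\top\D U$, then $\Q$ becomes a sum of two coarse solves. In this way \eqref{eq:H} takes the form of the hybrid AWG preconditioner of \cite{gs}.
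\end{remark}

\subsection{Which methods have certificates}

Let $\A=\sum_s{\R^s}^\top\B^s\R^s$ be any symmetric splitting. Let $\B^s=\A_+^s-\A_-^s$ be the decomposition into spectral positive and negative parts, and put $\A_\pm=\sum_s{\R^s}^\top\A_\pm^s\R^s$. At threshold $\tau_*$, AWG selects the eigenvectors of
\begin{equation}\label{eq:awg}
\A_+^sv=\lambda\,\D^s\R^s\A_+{\R^s}^\top\D^sv\qquad\text{with }\lambda<\tau_* .
\end{equation}
This is the eigenproblem of \cite[Theorems 3 and 4]{gs}, written for $v=(\D^s)^{-1}y$.

\begin{lemma}[AWG with any splitting]\label{lem:awg}
Suppose that \eqref{eq:awg} selects $n_0^*$ vectors in total. Then there is a certificate with threshold $\tau_*$ and sizes $n_1=n_0^*$, $n_-=\rank\A_-$ and $n_\ell=0$ for $\ell>1$.
\end{lemma}
\begin{proof}
Let $U^s$ be spanned by the vectors selected in subdomain $s$. The matrix on the right of \eqref{eq:awg} dominates $\M^s$, so expansion in eigenvectors gives $\tau_*\dist_{\M^s}(v,U^s)^2\le\langle v,\A_+^sv\rangle$. Take $v=\R^su$ and sum over $s$. The right-hand side becomes $\langle u,\A_+u\rangle$, which equals $\|u\|_\A^2$ on $E=\ker\A_-$.
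\end{proof}

\begin{lemma}[Any coarse space, for disjoint subdomains]\label{lem:all}
Let the subdomains be disjoint, and number the unknowns so that $\R=\D=\I$. Let $V=U+W$, where $U=U_1+\dots+U_L$, $U_\ell$ is of level $\ell$, and $W$ is arbitrary. Suppose that $\lambda_{\min}(\bH\A)\ge\tau_*$, where $\bH$ is either \eqref{eq:H} or $\bH^{\rm AS}+\Q$. Then the $U_\ell$ belong to a certificate with threshold $\tau_*$ and $n_-\le\dim W$.
\end{lemma}
\begin{proof}
Let $z$ be the component of $u$ that is $\M$-orthogonal to $V$, and let $r=\M z$. Then $\Q r=0$, so
$\tau_*\langle r,\A^{-1}r\rangle\le\langle r,\bH r\rangle=\|z\|_\M^2$. It follows that
$\|z\|_\M^2=\langle r,u\rangle\le\tau_*^{-1/2}\|z\|_\M\|u\|_\A$.
Let $W'$ be the $\M$-orthogonal complement of $U$ in $V$, and let $E$ be that of $W'$ in $\mathbb R^n$. For $u\in E$ we have $\dist_\M(u,U)=\|z\|_\M$.
\end{proof}

\section{A chain of block diagonal matrices and its scaling}\label{sec:chain}

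Fix $\tau\in(0,1]$, $\eps\in(0,1)$, real budgets $\bar n_1,\dots,\bar n_L\ge1$ and an integer $k\ge1$. The parameter $k$ only serves to lower the cost, and $k=m$ is always allowed. Set
\[
\delta=\frac{\eps}{24L},\qquad\gamma=1+\delta,
\]
and let $p$ be the smallest even integer with $m\gamma^{-p}\le\delta^3$. Then $p=O(\delta^{-1}\log(m/\delta))$ and
\begin{equation}\label{eq:gamma}
\gamma^{2L+4}\le e^{6L\delta}\le1+7L\delta\le2 .
\end{equation}
For $y\ge0$ and an spsd matrix $\T$, define
\[
f(y)=\frac{y^p}{1+y^p},\qquad\psi(\T)=\log\det(\I+\T^p).
\]
The function $f$ is a smoothed step at $1$. It is increasing, with $f(\gamma)\ge1/\gamma$ and $mf(1/\gamma)\le\delta^3$.

\subsection{Definition of the chain}

\begin{definition}[Chain]
Let $\N_0=\gamma^{L+3}\tau\M$. A chain is a family of spd matrices $\N_\ell$ of level $\ell$ such that $\N_\ell\preceq\gamma\N_{\ell-1}$ for $1\le\ell\le L$. With $\X_\ell=\N_{\ell-1}^{1/2}\N_\ell^{-1/2}$, its links are
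\[
\T_\ell=\X_\ell\X_\ell^\top\quad(\ell\le L),\qquad \T_{L+1}=\N_L^{1/2}\R\A^{-1}\R^\top\N_L^{1/2}.
\]
We put $\rho_\ell=f(\T_\ell)$ for $\ell\le L+1$ and $\sigma_\ell=f(\X_\ell^\top\X_\ell)$ for $\ell\le L$.
\end{definition}

For $\ell\le L$, the eigenvalues of $\T_\ell$ are those of the pencil $(\N_{\ell-1},\N_\ell)$, and $\tr\sigma_\ell=\tr\rho_\ell$. The nonzero eigenvalues of $\T_{L+1}$ are those of $(\R^\top\N_L\R,\A)$. By \eqref{eq:kappa} and \eqref{eq:gamma},
\begin{equation}\label{eq:upper}
\N_L\preceq\gamma^{2L+3}\tau\M\preceq2\tau\M,\qquad\T_{L+1}\preceq2\kappa\I .
\end{equation}

\begin{lemma}\label{lem:chain}
Given a chain, let $U_\ell$ be spanned by the eigenvectors of $(\N_{\ell-1},\N_\ell)$ with eigenvalue greater than $\gamma$, and let $U=\sum_\ell U_\ell$. Then $U_\ell$ is of level $\ell$, $\dim U_\ell\le\gamma\tr\rho_\ell$, and
\[
\gamma^3\tau\,\dist_\M(v,U)^2\le\|v\|_{\N_L}^2\qquad\text{for all }v\in\mathbb R^m .
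\]
\end{lemma}
\begin{proof}
Both matrices of the pencil are of level $\ell$. Each selected eigenvalue contributes at least $1/\gamma$ to $\tr\rho_\ell$. Start from $v_L=v$, and obtain $v_{\ell-1}$ from $v_\ell$ by removing its eigencomponents in $U_\ell$. Then $\|v_{\ell-1}\|_{\N_{\ell-1}}^2\le\gamma\|v_\ell\|_{\N_\ell}^2$. Hence $\|v_0\|_{\N_0}^2\le\gamma^L\|v\|_{\N_L}^2$, and $v-v_0\in U$.
\end{proof}

\subsection{Three trace inequalities}

All matrices in this subsection have order $m$. The first inequality measures the effect of rescaling a link.

\begin{lemma}\label{lem:descent}
If $\T$ is spsd and $\Delta$ is symmetric, then
\[
\psi\big(e^{\Delta/(2p)}\T e^{\Delta/(2p)}\big)\le\psi(\T)+\tr\big(f(\T)(e^\Delta-\I)\big).
\]
\end{lemma}
\begin{proof}
By continuity we may assume that $\T$ is spd. Araki's inequality \cite{araki} states that, for spd $\G$, $p\ge1$ and every $j$, the product of the $j$ largest eigenvalues of $(\G\T\G)^p$ is at most the corresponding product for $\G^p\T^p\G^p$. The function $y\mapsto\log(1+e^y)$ is convex and increasing. By weak majorization, the left-hand side is therefore at most
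\[
\log\det(\I+e^{\Delta/2}\T^pe^{\Delta/2})=\log\det\big(\I+\T^p+\T^{p/2}(e^\Delta-\I)\T^{p/2}\big).
\]
It remains to bound the concave function $\log\det$ by its tangent at $\I+\T^p$.
\end{proof}

The second inequality carries a subspace across a link. Its proof is a monotonicity computation familiar from the Toda and double bracket flows \cite{brockett}. We write $\bP_Z$ for the Euclidean orthogonal projector onto $Z$.

\begin{lemma}\label{lem:transport}
For every invertible $\X$ and every subspace $Z$,
\[
\tr\big(f(\X^\top\X)\bP_Z\big)\le\tr\big(f(\X\X^\top)\bP_{\X Z}\big).
\]
\end{lemma}
\begin{proof}
By a singular value decomposition we may assume that $\X=e^{\K}$ with $\K=\operatorname{diag}(K_i)$. Let $\G=f(e^{2\K})=\operatorname{diag}(G_i)$, and let $\bP(t)$ project onto $e^{t\K}Z$. Then $\bP'=\K\bP+\bP\K-2\bP\K\bP$. Using $P_{ii}=\sum_jP_{ij}^2$, we get
\[
\frac{d}{dt}\tr(\G\bP)=2\sum_{i,j}G_i(K_i-K_j)P_{ij}^2=\sum_{i,j}(G_i-G_j)(K_i-K_j)P_{ij}^2\ge0,
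\]
because $f$ is increasing. Compare $t=0$ with $t=1$.
\end{proof}

The third inequality will be applied to the last link.

\begin{lemma}\label{lem:capture}
Let $\T$ be spsd, $\bP$ an orthogonal projector and $\beta>0$. If $(\I-\bP)\T(\I-\bP)$ has at most $d$ eigenvalues greater than $\beta/\gamma$, then
\[
(1-\beta)\tr f(\T)\le\tr(f(\T)\bP)+d+\delta^3 .
\]
\end{lemma}
\begin{proof}
Let $\G_y$ be the spectral projector of $\T$ for $[y,\infty)$, so that $f(\T)=\int_0^\infty\G_yf'(y)\,dy$. For $y\ge1/\gamma$ we have $\G_y\preceq\gamma\T$. The matrix $(\I-\bP)\G_y(\I-\bP)$ then has at most $d$ eigenvalues greater than $\beta$. Its norm is at most $1$ and its rank is at most $\tr\G_y$, so
\[
\tr((\I-\bP)\G_y)\le d+\beta\tr\G_y .
\]
For $y<1/\gamma$, bound this trace by $m$. Integrate against $f'$, which has total mass $1$, and use $mf(1/\gamma)\le\delta^3$.
\end{proof}

\subsection{The scaling algorithm}

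Let $\mathcal T_\ell$ consist of $\I$ and of all matrices $-\bP$, where $\bP$ is an orthogonal projector of level $\ell$ whose blocks have rank at most $k$. These are the directions in which $\N_\ell$ may be rescaled.

Among the $\rho_\ell$ and $\sigma_\ell$, only $\rho_{L+1}$ involves $\A^{-1}$. We allow it to be replaced by an approximation $\hat\rho_{L+1}$, and we put $\hat\rho_\ell=\rho_\ell$ for $\ell\le L$.

\begin{assumption}[Accuracy]\label{ass:acc}
At every pass of the algorithm, $\hat\rho_{L+1}$ is spsd and
\[
\big|\tr\big(\Delta(\hat\rho_{L+1}-\rho_{L+1})\big)\big|\le\delta\max(\tr\hat\rho_{L+1},1/4)\qquad\text{for all }\Delta\in\mathcal T_L .
\]
\end{assumption}

This is no restriction on $\A$. It holds for the exact choice $\hat\rho_{L+1}=\rho_{L+1}$, and Section~\ref{sec:impl} gives a choice that avoids $\A^{-1}$.

Put $b_\ell=\bar n_\ell/\gamma$ for $\ell\le L$. The last weight $b_{L+1}=b$ is a variable, the current target for the number of dense vectors. Define
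\[
x_\ell=\frac{\tr\hat\rho_\ell}{b_\ell},\qquad\mu=\max(1,x_1,\dots,x_{L+1}),\qquad
g_\ell(\Delta)=\frac{\tr(\Delta\sigma_\ell)}{b_\ell}-\frac{\tr(\Delta\hat\rho_{\ell+1})}{b_{\ell+1}} .
\]
Maximizing $g_\ell(-\bP)$ is an eigenvalue problem. In each diagonal block of $\hat\rho_{\ell+1}/b_{\ell+1}-\sigma_\ell/b_\ell$, one keeps the eigenvectors of the largest positive eigenvalues, at most $k$ of them.

\begin{definition}[Scaling algorithm]\label{def:alg}
Start from $\N_\ell=\gamma^\ell\N_0$ and $b=2n/\delta$. At each pass, perform the first step that applies.
\begin{enumerate}
\item If $g_\ell(\Delta)>4\delta\mu$ for some $\ell\le L$ and $\Delta\in\mathcal T_\ell$, replace $\N_\ell$ by $\N_\ell^{1/2}e^{\delta\Delta/p}\N_\ell^{1/2}$. Then, for $j=1,\dots,L$ in this order, clip $\N_j$: keep the eigenvectors of $(\N_j,\N_{j-1})$ and replace each eigenvalue $\lambda$ by $\min(\lambda,\gamma)$.
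\item If $\mu=1$, store the chain and the value $b'=b$. Stop if $b\le1/2$, and otherwise replace $b$ by $b/\gamma$.
\item Stop.
\end{enumerate}
The output is the last stored chain together with $b'$.
\end{definition}

Clipping ensures that every pass begins with a chain. Since $b\ge1/4$ throughout, Assumption~\ref{ass:acc} implies
\begin{equation}\label{eq:err}
\big|\tr\big(\Delta(\hat\rho_{L+1}-\rho_{L+1})\big)\big|\le\delta\mu b\qquad\text{for all }\Delta\in\mathcal T_L .
\end{equation}

\begin{theorem}[Termination]\label{th:term}
Under Assumption~\ref{ass:acc}, the algorithm stores a chain at its first pass and stops after
$O\big(\delta^{-3}\log^2(m/\delta)\log(2\kappa)\big)$ passes. At the beginning of every pass,
\begin{equation}\label{eq:phi}
\Phi:=\sum_{\ell=1}^{L+1}\frac{\psi(\T_\ell)}{b_\ell}=O\big(p\log(2\kappa)\log(m/\delta)\big).
\end{equation}
\end{theorem}
\begin{proof}
Initially $\T_\ell=\I/\gamma$ for $\ell\le L$, so $x_\ell\le2\delta^3$. Also $\tr\rho_{L+1}\le n$, whence $\tr\hat\rho_{L+1}\le2n$ and $x_{L+1}\le\delta$. Thus $\mu=1$ and every $g_\ell(\Delta)$ is at most $\delta$. Step 2 applies.

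\emph{Effect of step 1.} The rescaling changes only links $\ell$ and $\ell+1$. Apply Lemma~\ref{lem:descent} to $\X_\ell^\top\X_\ell$ with $-\delta\Delta$, and to $\T_{\ell+1}$ with $\delta\Delta$. Since $\|\Delta\|\le1$, we have $e^{\pm\delta\Delta}\preceq\I\pm\delta\Delta+\frac23\delta^2\I$. Together with \eqref{eq:err}, this bounds the change in $\Phi$ by
\[
-\delta\big(g_\ell(\Delta)-\delta\mu\big)+\tfrac23\delta^2(2+\delta)\mu\le-\tfrac32\delta^2 .
\]
Clipping $\N_j$ raises some eigenvalues of $\T_j$ to $1/\gamma$, which adds at most $m\gamma^{-p}\le\delta^3$ to $\psi(\T_j)$. It decreases $\N_j$, so it increases no eigenvalue of $\T_{j+1}$. All the clippings together add at most $2L\delta^3\le\delta^2/2$ to $\Phi$. Hence step 1 lowers $\Phi$ by at least $\delta^2$.

\emph{Effect of step 2.} For $y\ge0$ we have $\log(1+y)\le\frac{y}{1+y}(1+\log(1+y))$. By \eqref{eq:upper},
\[
\psi(\T_{L+1})\le\Lambda\tr\rho_{L+1},\qquad\Lambda=1+\log(1+(2\kappa)^p)=O(p\log(2\kappa)).
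\]
In step 2, $\mu=1$ and \eqref{eq:err} give $\tr\rho_{L+1}\le\gamma b$. Dividing $b$ by $\gamma$ therefore raises $\Phi$ by at most $\gamma\delta\Lambda$. This happens $O(\delta^{-1}\log(m/\delta))$ times.

Initially $\Phi\le1+\Lambda$. The initial value and all the increases thus sum to $O(\Lambda\log(m/\delta))$, which proves \eqref{eq:phi}. Since $\Phi\ge0$, step 1 occurs $O(\delta^{-2}\Lambda\log(m/\delta))$ times.
\end{proof}

\section{The new preconditioners for $\A$}\label{sec:prec}

\subsection{Spectral bounds and sizes of the coarse spaces}

The output chain satisfies $\tr\rho_{L+1}\le\gamma b'$. The pencil $(\R^\top\N_L\R,\A)$ consequently has at most
\[
n_-:=\min\big(n,\lfloor\gamma^2b'\rfloor\big)
\]
eigenvalues greater than $\gamma$.

\begin{definition}[New preconditioner]\label{def:new}
Take the spaces $U_\ell$ of Lemma~\ref{lem:chain} for the output chain. Let $W$ be a space of dimension $n_-$ whose $\A$-orthogonal complement $E$ satisfies
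\begin{equation}\label{eq:W}
\|\R u\|_{\N_L}^2\le\gamma^3\|u\|_\A^2\qquad\text{for all }u\in E .
\end{equation}
For instance, $W$ may be spanned by $n_-$ dominant eigenvectors of $(\R^\top\N_L\R,\A)$. Define $\bH$ by \eqref{eq:H}.
\end{definition}

\begin{theorem}[Main theorem]\label{th:main}
Let $\A$ be any spd matrix, and let Assumption~\ref{ass:acc} hold. The preconditioner of Definition~\ref{def:new} has the following properties.
\begin{enumerate}
\item[(i)] $(U_1,\dots,U_L,E)$ is a certificate with threshold $\tau$, and $\tau\le\lambda(\bH\A)\le\mathcal N(\A)$.
\item[(ii)] $\dim U_\ell\le\bar n_\ell$ for every $\ell$.
\item[(iii)] For every certificate of width at most $k$, with threshold $\tau_*$ and sizes $n_1^*,\dots,n_L^*,n_-^*$,
\[
\Big(1-\eps-\frac{\tau}{\tau_*}-\sum_{\ell=1}^L\frac{n_\ell^*}{\bar n_\ell}\Big)\,n_-\le n_-^* .
\]
\end{enumerate}
With $k=m$ and $\hat\rho_{L+1}=\rho_{L+1}$, the construction is deterministic and (iii) holds for all certificates.
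\end{theorem}
\begin{proof}
Lemma~\ref{lem:chain} and \eqref{eq:W} give \eqref{eq:cert}, and Lemma~\ref{lem:spec} completes (i). A stored chain has $\tr\rho_\ell\le b_\ell=\bar n_\ell/\gamma$ for $\ell\le L$, so Lemma~\ref{lem:chain} also gives (ii).

For (iii), let $(U_1^*,\dots,U_L^*,E^*)$ be the certificate and put $S=\sum_\ell n_\ell^*/\bar n_\ell$. We may assume that
\begin{equation}\label{eq:wlog}
\tau/\tau_*+S<1\qquad\text{and}\qquad n_->n_-^*,
\end{equation}
since otherwise there is nothing to prove. A stop in step 2 gives $n_-=0$, so the algorithm stopped in step 3. From now on, the chain, $b$ and $\mu$ are those of this last pass. We have $\mu>1$, $n_-\le\gamma^2b'=\gamma^3b$, and
\begin{equation}\label{eq:bal}
g_\ell(\Delta)\le4\delta\mu\qquad\text{for all }\ell\le L\text{ and }\Delta\in\mathcal T_\ell .
\end{equation}

\emph{The last link has large trace.} With $\Delta=\I$, \eqref{eq:bal} reads $x_\ell\le x_{\ell+1}+4\delta\mu$. As $\mu>1$, it is one of the $x_\ell$, so $x_{L+1}\ge(1-4L\delta)\mu$. By \eqref{eq:err},
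\begin{equation}\label{eq:a}
\frac{\tr\rho_{L+1}}{b}\ge\big(1-(4L+1)\delta\big)\mu .
\end{equation}

\emph{The competitor's sparse vectors capture little of this trace.} Let $Z_\ell=U_1^*+\dots+U_\ell^*$ and $Z_0=\{0\}$. Let $\bP_\ell$ be the orthogonal projector onto $\N_\ell^{1/2}Z_\ell$. The partitions are nested and the width is at most $k$, so $-\bP_\ell\in\mathcal T_\ell$.

The space $Z=\N_\ell^{1/2}Z_{\ell-1}$ has codimension at most $n_\ell^*$ in the range of $\bP_\ell$, and $\X_\ell Z$ is the range of $\bP_{\ell-1}$. Since $\sigma_\ell\preceq\I$, Lemma~\ref{lem:transport} gives
\[
\tr(\sigma_\ell\bP_\ell)\le n_\ell^*+\tr(\sigma_\ell\bP_Z)\le n_\ell^*+\tr(\rho_\ell\bP_{\ell-1}).
\]
Insert this into \eqref{eq:bal} with $\Delta=-\bP_\ell$:
\[
\frac{\tr(\hat\rho_{\ell+1}\bP_\ell)}{b_{\ell+1}}\le\frac{\tr(\rho_\ell\bP_{\ell-1})}{b_\ell}+\frac{n_\ell^*}{b_\ell}+4\delta\mu .
\]
These inequalities telescope, starting from $\bP_0=0$. With \eqref{eq:err} we obtain
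\begin{equation}\label{eq:b}
\frac{\tr(\rho_{L+1}\bP_L)}{b}\le\gamma S+(4L+1)\delta\mu .
\end{equation}

\emph{The competitor's dense vectors must account for the rest.} Put $\beta=\gamma^{2L+4}\tau/\tau_*$. For $u\in E^*$, \eqref{eq:upper} and \eqref{eq:cert} give
\[
|(\I-\bP_L)\N_L^{1/2}\R u|^2=\dist_{\N_L}(\R u,Z_L)^2\le\gamma^{2L+3}\tau\dist_\M(\R u,Z_L)^2\le\frac\beta\gamma\|u\|_\A^2 .
\]
By the min-max principle, $(\I-\bP_L)\N_L^{1/2}\R\A^{-1/2}$ has at most $n_-^*$ squared singular values greater than $\beta/\gamma$. Its nonzero squared singular values are the nonzero eigenvalues of $(\I-\bP_L)\T_{L+1}(\I-\bP_L)$. Lemma~\ref{lem:capture} yields
\begin{equation}\label{eq:c}
(1-\beta)\tr\rho_{L+1}\le\tr(\rho_{L+1}\bP_L)+n_-^*+\delta^3 .
\end{equation}

\emph{Conclusion.} Suppose that $\beta\le1$. Divide \eqref{eq:c} by $b\mu$, and use \eqref{eq:a}, \eqref{eq:b}, $\mu\ge1$ and $\delta^3/b\le\delta$. This gives
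\[
1-\beta-\gamma S-(8L+3)\delta\le n_-^*/b ,
\]
an inequality that is trivial if $\beta>1$. By \eqref{eq:gamma} and \eqref{eq:wlog},
\[
\beta+\gamma S\le\frac\tau{\tau_*}+S+7L\delta,\qquad
\frac{n_-^*}{b}\le\gamma^3\frac{n_-^*}{n_-}\le\frac{n_-^*}{n_-}+4\delta .
\]
The error terms add up to $(15L+7)\delta\le\eps$, which proves (iii).
\end{proof}

In the two corollaries we take $k=m$. The first follows from Lemma~\ref{lem:awg}.

\begin{corollary}[Comparison with all splittings]\label{cor:split}
Let $L=1$. For every symmetric splitting of $\A$ and every threshold $\tau_*$ at which AWG selects $n_0^*$ local vectors,
\[
(1-\eps-\tau/\tau_*-n_0^*/\bar n_1)\,n_-\le\rank\A_- .
\]
In particular, $n_-=0$ as soon as the bracket is positive for some splitting into spsd matrices.
\end{corollary}

\begin{corollary}[Matching all sizes at once]\label{cor:factor}
Suppose that some certificate with threshold $\tau_*$ has sizes at most $a_1,\dots,a_L,a_-$, where $a_1,\dots,a_L\ge1$. Suppose that $\alpha=1-\eps-\tau/\tau_*$ is positive, and put $C=(L+1)/\alpha$. With the budgets $\bar n_\ell=Ca_\ell$, the sizes of the new preconditioner are at most $Ca_1,\dots,Ca_L,Ca_-$.
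\end{corollary}
\begin{proof}
The bracket in Theorem~\ref{th:main}(iii) is at least $\alpha-L/C=1/C$.
\end{proof}

For $L=1$, the factor $C$ tends to $2$ as $\eps$ and $\tau/\tau_*$ tend to $0$. For a balanced binary tree of clusters and fixed $\alpha$, it is $O(\log N)$. It never depends on $\A$.

\subsection{Implementation through the Woodbury identity}\label{sec:impl}

The role of $\A_+$ in AWG is played here by
\[
\widetilde\A=\A+\R^\top\N_L\R .
\]
Indeed, the Woodbury identity gives
\begin{equation}\label{eq:wood}
\bS:=\T_{L+1}(\I+\T_{L+1})^{-1}=\N_L^{1/2}\R\widetilde\A^{-1}\R^\top\N_L^{1/2}.
\end{equation}
We first count the solves with $\widetilde\A$, and then show how to precondition them. Like the solves with $\A_+$ in the theory of \cite{gs}, they are treated as exact.

\begin{theorem}[Number of global solves]\label{th:cost}
Suppose that the bound $\kappa$ is known. Let $\xi\in(0,1)$ and $\Theta=\delta^{-1}\log(m\kappa/(\delta\xi))$. There is a randomized implementation for which, with probability at least $1-\xi$, properties (i)--(iii) of Theorem~\ref{th:main} hold and the coarse vectors are found with $(k+n_-)\Theta^{O(1)}$ solves with matrices $\widetilde\A$. All other operations are products with $\R$ and $\R^\top$, global sums of scalars, or dense linear algebra inside the clusters of $\mathcal P_L$.
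\end{theorem}
\begin{proof}
\emph{A polynomial filter.} We have $\rho_{L+1}=h(\bS)^2$, where $h(z)=z^{p/2}(z^p+(1-z)^p)^{-1/2}$, and the spectrum of $\bS$ lies in $[0,1]$. Let $c$ be a small absolute constant. On the rectangle $-1\le\operatorname{Re}z\le2$, $|\operatorname{Im}z|\le c/p$,
\[
|z^p+(1-z)^p|\ge\tfrac12\max(|z|,|1-z|)^p .
\]
To see this, note that both powers have arguments in $[-\pi/4,\pi/4]$ if $|\operatorname{Re}z-\frac12|\le\frac14$. Elsewhere, one power is at most half the other in modulus.

So $h$ is analytic and bounded by $\sqrt2$ on the rectangle, which contains a Bernstein ellipse for $[0,1]$ of parameter $1+c/p$. By Bernstein's theorem \cite[Theorem 8.2]{tref}, the Chebyshev truncation of degree $d$ has error $O(p(1+c/p)^{-d})$. Hence a polynomial $\tilde h$ of degree $O(p\log(m/\delta))$ satisfies $|\tilde h^2-h^2|\le\delta/(32m)$ on $[0,1]$. The matrix $\tilde\rho=\tilde h(\bS)^2$ is then within $\delta/32$ of $\rho_{L+1}$ in trace norm.

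\emph{Sampling.} At each pass, apply $\tilde h(\bS)$ by means of \eqref{eq:wood} to $q$ new standard Gaussian vectors. Call the results $z_i$ and set $\hat\rho_{L+1}=q^{-1}\sum_iz_iz_i^\top$. Let $\C=\hat\rho_{L+1}-\tilde\rho$, and let a subscript $\omega$ denote the diagonal block of a cluster $\omega\in\mathcal P_L$. Gaussian fourth moments give
\[
\mathbb E\|\C_\omega\|_F^2\le\frac2q(\tr\tilde\rho_\omega)^2,\qquad\mathbb E(\tr\C)^2\le\frac2q(\tr\tilde\rho)^2 .
\]
For a polynomial of degree two in Gaussian variables and $r\ge2$, the $L^r$ norm is at most $r-1$ times the $L^2$ norm \cite[Theorem 5.10]{janson}. By Minkowski's inequality, the same holds for $\|\C_\omega\|_F$. By Markov's inequality, each of $\|\C_\omega\|_F$ and $|\tr\C|$ exceeds $er$ times its $L^2$ norm with probability at most $e^{-r}$.

For $-\bP\in\mathcal T_L$ we have $|\tr(\bP\C)|\le\sqrt k\sum_\omega\|\C_\omega\|_F$. Thus $q=O(kr^2\delta^{-2})$ ensures, with probability at least $1-(N+1)e^{-r}$, that $|\tr(\Delta\C)|\le\frac\delta4\tr\tilde\rho$ for all $\Delta\in\mathcal T_L$. The error in Assumption~\ref{ass:acc} is then at most $\frac\delta2\max(\tr\rho_{L+1},\frac14)$. The case $\Delta=\I$ shows that this is at most $\delta\max(\tr\hat\rho_{L+1},\frac14)$.

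As long as the assumption holds, the number of passes is bounded as in Theorem~\ref{th:term}. A union bound with $r=O(\log(m\kappa/(\delta\xi)))$ shows that it holds at all passes with probability at least $1-\xi/2$. This part uses $k\Theta^{O(1)}$ solves.

\emph{The dense vectors.} We use randomized subspace iteration \cite{hmt}, and may assume $0<n_-<n$. For the output chain, let $\J=\widetilde\A^{-1}\R^\top\N_L\R$. Let $W$ be the range of $\J^j\G$, where $\G$ is an $n\times n_-$ standard Gaussian matrix.

Work in an $\A$-orthonormal eigenbasis of $(\R^\top\N_L\R,\A)$, in which $\J$ is diagonal with entries $\lambda/(1+\lambda)>0$. Let the subscript $1$ denote the $n_-$ dominant coordinates and the subscript $2$ the others, for which $\lambda\le\gamma$. If $u$ has coordinates $a$ and is $\A$-orthogonal to $W$, then $\G_1^\top\J_1^ja_1=-\G_2^\top\J_2^ja_2$. Hence
\[
|\J_1^ja_1|\le\|\G_2\G_1^{-1}\|\Big(\frac{\gamma}{1+\gamma}\Big)^j|a| .
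\]
The change of basis has condition number at most $\sqrt\kappa$. The inverse of a standard Gaussian matrix of order $n_-$ has norm greater than $y$ with probability at most $2.35\sqrt{n_-}/y$ \cite{sst}, and $\mathbb E\|\G\|_F^2\le n^2$. Therefore $\|\G_2\G_1^{-1}\|=O(\sqrt\kappa\,(n/\xi)^{3/2})$ with probability at least $1-\xi/2$.

For $\lambda>\gamma^2$, the entry of $\J$ exceeds $\gamma/(1+\gamma)$ by a factor of at least $1+\delta/3$. With $j=O(\Theta)$, the corresponding coordinates of $a$ thus have total squared norm at most $\delta|a|^2/(2\kappa)$. By \eqref{eq:upper}, $\|\R u\|_{\N_L}^2\le(\gamma^2+\delta)|a|^2\le\gamma^3\|u\|_\A^2$. This is \eqref{eq:W}.
\end{proof}

For $L=1$, $k$ need only bound the competitor's number of vectors \emph{per subdomain}.

\begin{theorem}[Preconditioning the global solves]\label{th:inner}
Let Assumption~\ref{ass:acc} hold. Let $n^*$ be the sum of all sizes of any certificate with threshold at least $\tau$. Every matrix $\widetilde\A$ met by the algorithm has a two-level preconditioner with spectrum in $[\tau/3,\mathcal N(\A)]$, whose coarse space is computed by eigenproblems inside the clusters. This coarse space is spanned by $O(\bar n_\ell\Theta^2)$ vectors of each level $\ell$ and at most $\mathcal N(\A)n^*$ further vectors of level $1$.
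\end{theorem}
\begin{proof}
Let $\bar\A=\A+2\tau\R^\top\M\R$, so that $\widetilde\A\preceq\bar\A$ by \eqref{eq:upper}. The $\D^s$ are diagonal, so $\bar\A$ has a zero entry wherever $\A$ does. Define $\bar\M$ and $\bar\bH^{\rm AS}$ from $\bar\A$ as in Section~\ref{sec:frame}. Then $\bar\bH^{\rm AS}\preceq\mathcal N(\A)\bar\A^{-1}\preceq\mathcal N(\A)\widetilde\A^{-1}$.

Let $Y=\bigoplus_sY^s$, where $Y^s$ is spanned by the eigenvectors of $(\bar\M^s,\M^s)$ with eigenvalue greater than $3$. Let $U$ be given by Lemma~\ref{lem:chain} for the current chain. For all $u\in\mathbb R^n$,
\[
\frac\tau3\dist_{\bar\M}(\R u,U+Y)^2\le\tau\dist_\M(\R u,U)^2\le\|\R u\|_{\N_L}^2\le\|u\|_{\widetilde\A}^2 .
\]
The proof of Lemma~\ref{lem:spec} now applies to $\widetilde\A$, $\bar\bH^{\rm AS}$ and the coarse space $\R^\top\D(U+Y)$. It gives the spectral bound. Moreover $\dim U_\ell\le\psi(\T_\ell)/(p\log\gamma)$, which is $O(\bar n_\ell\Theta^2)$ by \eqref{eq:phi}.

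It remains to bound $\dim Y$. Write $U^*$ and $E^*$ for the spaces of the given certificate. The vectors $u\in E^*$ for which $\R u$ is $\M$-orthogonal to $U^*$ form a space of codimension at most $n^*$. On this space $\tau\|\R u\|_\M^2\le\|u\|_\A^2$, so $\|u\|_{\bar\A}^2\le3\|u\|_\A^2$. For the subdomains of one color, the spaces ${\R^s}^\top\D^sY^s$ are mutually orthogonal for both $\A$ and $\bar\A$. Every nonzero vector in their sum therefore has $\|u\|_{\bar\A}^2>3\|u\|_\A^2$. So each color contributes at most $n^*$ to $\dim Y$.
\end{proof}

\section{Sharpness of the results}\label{sec:sharp}

\subsection{Intermediate supports can save a polynomial factor}

Let $K\ge2$ and $0<\eta<1/(8K)$. Let $\A$ be block diagonal with $K$ blocks of order $K$, each equal to $\I-(1-\eta)\mathbf 1\mathbf 1^\top/K$. Make each unknown a subdomain, and let $\mathcal P_2$ consist of the blocks. Then $\frac12\I\preceq\M\preceq\I$.

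The indicator vectors of the blocks give a certificate with threshold $1$ and sizes $(n_1,n_2,n_-)=(0,K,0)$. With $\tau=\eps=1/4$ and budgets $(1,4K)$, Theorem~\ref{th:main} yields at most $4K+1$ coarse vectors, and $n_-=0$.

Now take any certificate with threshold $1/4$ and $n_2=0$. At least $K-n_1/K$ blocks contain a coordinate vector that is not in $U_1$. A nonzero combination $u$ of their indicators, with coefficient vector $a$, has $\dist_\M(u,U_1)^2\ge|a|^2/2$ and $\|u\|_\A^2=\eta K|a|^2$. It violates \eqref{eq:cert}, so $n_-\ge K-n_1/K$. By Lemma~\ref{lem:all}, any coarse space made of local and dense vectors that reaches this threshold has at least $K^2/2$ local vectors or at least $K/2$ dense ones.

\subsection{The factor two}

We use a result of Manurangsi \cite[Lemma 9]{man}. Assume the Small Set Expansion Hypothesis and fix $\theta>0$. Given a bipartite graph with $g$ vertices on each side, it is NP-hard to distinguish between these two cases:
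\begin{itemize}
\item[(Y)] some complete bipartite subgraph has at least $(1/2-\theta)g$ vertices on each side;
\item[(N)] no complete bipartite subgraph has at least $\theta g$ vertices on each side.
\end{itemize}
Reductions from small set expansion to subspace problems go back to \cite{hm}.

\begin{theorem}\label{th:hard}
Assume the Small Set Expansion Hypothesis, let $L=1$, and fix rationals $\zeta,\tau\in(0,1)$. Given a rational spd matrix (not necessarily sparse), disjoint subdomains and numbers $a_1,a_-$, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item some certificate with threshold $1$ has sizes at most $a_1$ and $a_-$;
\item no certificate with threshold $\tau$ has sizes at most $(2-\zeta)a_1$ and $(2-\zeta)a_-$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\theta=\zeta/12$ and $t=\lceil g/\theta\rceil$. For a left vertex $i$, let $J_i$ be the set of right vertices that are not adjacent to $i$. Let $\C$ be the $gt\times g$ integer matrix whose row $(i,l)$, for $1\le l\le t$, has entry $l^{j-1}$ in column $j\in J_i$ and zero elsewhere. Any $g$ rows with the same $i$ span $\mathbb R^{J_i}$, because Vandermonde matrices are invertible.

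Put $w=1+\|\C\|_F^2$ and $\eta=\tau w^{-g}/2$. Define $\A$ on vectors $u=(x,y)\in\mathbb R^{gt}\times\mathbb R^g$ by
\[
\|u\|_\A^2=|x-\C y|^2+\eta|y|^2 .
\]
Each entry of $x$ is a subdomain, with $\M^s=1$, and $y$ is one further subdomain. Set $a_1=(1/2+2\theta)gt$ and $a_-=(1/2+\theta)g$. These data are computable in polynomial time.

In case (Y), let $I\times J$ be the complete bipartite subgraph. Let $U_1$ contain all coordinates of $y$ and all coordinates $(i,l)$ with $i\notin I$. Let $E=\{u: y_j=0\text{ for }j\notin J\}$. The sizes are at most $a_1$ and $a_-$. On $E$ we have $(\C y)_{i,l}=0$ for $i\in I$. Hence $\dist_\M(u,U_1)^2=\sum_{i\in I}\sum_lx_{i,l}^2\le\|u\|_\A^2$.

In case (N), take a certificate with threshold $\tau$ and $n_1\le(2-\zeta)a_1\le(1-2\theta)gt$. Let $Z$ be the set of coordinates of $x$ outside $U_1$, and let $\C_Z$ consist of the corresponding rows. Let $I$ be the set of left vertices with at least $g$ rows in $Z$. Then $2\theta gt\le|Z|\le|I|t+g^2$, so $|I|\ge\theta g$. Every right vertex outside $\bigcup_{i\in I}J_i$ is adjacent to all of $I$, so there are fewer than $\theta g$ such vertices. It follows that $\rank\C_Z>(1-\theta)g$.

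The nonzero eigenvalues of $\C_Z^\top\C_Z$ are at most $w$, and their product is a positive integer. Each of them is therefore at least $w^{-g}>\eta/\tau$. On the other hand, \eqref{eq:cert} for $u=(\C y,y)$ gives $\tau|\C_Zy|^2\le\eta|y|^2$ on a space of codimension at most $n_-$. Hence $n_-\ge\rank\C_Z>(1-\theta)g\ge(2-\zeta)a_-$.
\end{proof}

By Lemmas~\ref{lem:spec} and~\ref{lem:all}, this is a statement about the preconditioners themselves. Under the hypothesis, and unless $\mathrm P=\mathrm{NP}$, no polynomial-time construction achieves Corollary~\ref{cor:factor} for $L=1$ with a fixed factor below $2$, whatever constant loss it accepts in the threshold.

\section{Conclusion}

The choice of a splitting in AWG can be replaced by a scaling iteration. The resulting preconditioner keeps a prescribed spectral bound for every spd matrix. Its numbers of local, cluster-supported and dense vectors are related by \eqref{eq:main} to those of every certificate, and so to those of every splitting.

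The result has limits. It produces a preconditioner and not a new splitting $\B^s$, and it concedes constant factors to the best splitting. For overlapping subdomains, the comparison is with certificates for the given partition of unity. The setup bound contains high powers of $L/\eps$ and of logarithms, and no numerical experiments have been performed. Finally, we do not know whether the factor $L+1$ in Corollary~\ref{cor:factor} is optimal for $L>1$.

\end{document}
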